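# Tight Bounds for Finding Similar Users in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of n users holds a hidden vector of binary answers to m queries, and can be asked one query per round. The task is to partition the users so that any two types of popularity at least α that differ in at least d queries are separated with high probability. Nisgav and Patt-Shamir posed this problem and gave bounds that, for m = n, are up to a factor $\sqrt{\log n}$ apart. We close this gap and treat general m. For α ≤ 1/4 and d ≤ m/4, provided that d ≤ αm or αn ≥ log² n, the optimal number of queries per user is
$$\Theta\left(\min\left\{m,\ \frac md\log\Big(1+\frac{d}{\alpha m}\Big)+\frac{m\log n}{\alpha nd}\right\}\right).$$
The optimal number of rounds is larger by an explicit additive term, which is at most log\* n and is sometimes dominant. It is attained by one anytime algorithm that knows neither α nor d.

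**Keywords** user classification · collaborative filtering · anytime algorithms · round complexity · lower bounds

## 1 Introduction

A social network that wants to introduce like-minded members to each other must first learn something about them, and members will answer only a few questions. The network can, however, spread its questions over the population. Once it has found a question on which two large groups disagree, one answer from each member tells those groups apart.

Nisgav and Patt-Shamir [10] formalized this task as the *user classification problem*. There are n users and m queries, and users who would answer all queries alike form a type. An algorithm asks each user at most one query per round. It should separate any two types that have at least αn users each and disagree on at least d queries. Nothing is assumed about the remaining users. With Z = m/n, the main theorem of [10] states that an anytime algorithm does this in
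$$O\left(\frac{\lceil Z\rceil}{\alpha}\min\left\{\frac{\log n}{d}+\sqrt{\log n},\ \frac{\log^2n}{d}+1\right\}\right)\tag{1}$$
rounds. The lower bound given there, for m = n and d < αn, is $\Omega(\frac1\alpha\lceil\frac{\log n}{d}\rceil)$.

We give a faster algorithm and matching lower bounds. The gain over (1) comes in three places.

- For m = n and d < αn, the lower bound of [10] turns out to be the true query complexity. This saves a factor of up to $\sqrt{\log n}$.
- The factor Z no longer multiplies the whole bound. For instance, O(1/α) rounds suffice when d ≥ ⌈Z⌉ log² n, where (1) gives ⌈Z⌉/α.
- For distant types the cost falls below 1/α. If d = Ω(m) and αn ≥ log² n, then O(log(1/α)) rounds suffice.

We also find that rounds and queries are different resources. For m = n, α = 1/4 and d = ⌈log n⌉, a constant number of queries per user is enough, but the optimal number of rounds is Θ(log\* n). Table 1 summarizes the case m = n, and Theorems 1 and 2 give the full statements.

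| Range of d | Upper bound of [10] | Optimal query complexity |
|---|---|---|
| $1$ to $\sqrt{\log n}$ | $\log n/(\alpha d)$ | $\log n/(\alpha d)$ |
| $\sqrt{\log n}$ to $\log n$ | $\sqrt{\log n}/\alpha$ | $\log n/(\alpha d)$ |
| $\log n$ to $\log^{3/2}n$ | $\sqrt{\log n}/\alpha$ | $1/\alpha$ |
| $\log^{3/2}n$ to $\log^2n$ | $\log^2n/(\alpha d)$ | $1/\alpha$ |
| $\log^2n$ to $\alpha n$ | $1/\alpha$ | $1/\alpha$ |
| $\alpha n$ to $n/4$ | $1/\alpha$ | $\frac nd\log(1+\frac d{\alpha n})$ |

**Table 1** *Bounds up to constant factors for m = n and log² n/n ≤ α ≤ 1/4. For the optimal number of rounds, add $\log^*n-\log^*(d/\log n)$ to the last column.*

**Related Work.** The closest work is [10], and we know of no later improvement of (1). From that paper we take the scheme of splitting a set of users on a query with a large minority, and of charging an unhelpful split to the users it removes. Two of our three lower bounds extend its constructions. We do not rely on its results. In particular, its Lemma 3 treats the sample counts of the selected queries as binomial, although these queries are selected for having large counts. We test all candidates on fresh samples.

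Awerbuch et al. [3] reconstruct the vectors of all popular types with O(⌈Z⌉ log n/α) queries per user, and Alon et al. [2] study approximate reconstruction. Dasgupta et al. [5] analyze a greedy choice of queries when the candidate vectors are known. Our term $\frac md\log(1+\frac d{\alpha m})$ has the form familiar from greedy covering [5, 9], but here the types are unknown and are mixed with arbitrary users.

Finding a query with a large minority resembles finding a biased coin among many [8]. Agarwal et al. [1] showed that finding the most biased coins with optimal sample complexity takes about log\* n rounds. Our filtering stage adapts their idea of discarding candidates at a tower-like rate, and our round lower bound has the same flavor as theirs. Graf et al. [7] cluster the rows of a matrix by searching for a discriminating column. They allow noisy answers, but they assume exactly two groups, count total samples, and have polylogarithmic gaps between their bounds.

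**Organization.** Section 2 defines the problem and states the results. Section 3 contains the algorithms, and Section 4 the lower bounds.

## 2 Formal Statements of the Problem and Results

Let U be a set of n *users*, each with an unknown *preference vector* in $\{0,1\}^m$. The coordinates are called *queries*. A *type* is a maximal set of users with the same vector, and its *popularity* is its size divided by n. Distances are Hamming distances.

An algorithm works in *rounds*. In each round it may ask every user at most one query, chosen using earlier answers and coin tosses. Its *query complexity* is the largest number of queries it ever asks one user. Its output is a label for each user.

**Definition 1** A labeling is *(α,d)-separating* if it is constant on every type of popularity at least α, and gives different labels to any two such types at distance at least d.

Such a labeling is a (d/m)-separating partition of the popular users in the sense of [10].

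Throughout, n is sufficiently large and logarithms are binary. We write log\* x for the number of logarithms needed to bring x to at most 1. Put s = αn, which we take to be a positive integer, and ε = d/m. Define
$$Q_0=\frac1\alpha+\frac{\log n}{\varepsilon s},\qquad Q=\min\left\{m,\ \frac1\varepsilon\log\Big(1+\frac\varepsilon\alpha\Big)+\frac{\log n}{\varepsilon s}\right\},$$
$$R=\max\left\{\frac nm,\ \frac{\varepsilon n}{\log n}\right\},\qquad \Lambda=\log^*n-\log^*R .$$
Note that $Q_0=\frac1\alpha(1+\frac{Z\log n}d)$, that $1\le Q\le 2Q_0$, and that $0\le\Lambda\le\log^*n$.

**Theorem 1** *Algorithm* `Sep_All` *receives only n and m, and never separates users of the same type. For every constant c > 0 and all α and d, its output is (α,d)-separating with probability at least $1-n^{-c}$*

1. *after $O(Q_0+\Lambda)$ rounds;*
2. *after $O(Q+\Lambda)$ rounds, if d ≤ αm or αn ≥ log² n.*

*If α and d are given, the same round bounds can be met with query complexity $O(Q_0)$ and $O(Q)$, respectively.*

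**Theorem 2** *Let c > 0 be a constant, α ≤ 1/4 and d ≤ m/4. Suppose that an algorithm, which may know α and d, outputs an (α,d)-separating labeling with probability at least $1-n^{-c}$ on every instance. Then its query complexity is Ω(Q), and its worst-case number of rounds is Ω(Q + Λ).*

In the range of Theorem 2, both complexities are thus determined up to constant factors, except when d > αm and αn < log² n hold together. In that case part 1 of Theorem 1 applies, but we do not know whether Q is attainable.

## 3 Algorithms

We first present Algorithm `Sep_Near`, which yields the bound $Q_0+\Lambda$. We then present Algorithm `Sep_Far`, which quickly shrinks any set that contains two distant types. Algorithm `Sep_All` combines them.

To *split* a set S on a query is to ask that query of all users in S and divide S by the answers. The parts continue in parallel, each with its own copy of the current state, and S then denotes the part in question. Sets are divided in no other way, so users of the same type always stay together. Lists of queries may contain repetitions, and their elements are called *entries*.

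We use the following Chernoff bounds for a sum X of independent, or negatively associated [6], variables in [0,1]:
$$\Pr[X\ge x]\le2^{-x}\ \text{ for }x\ge6EX,\qquad \Pr[X\le(1-\eta)EX]\le e^{-\eta^2EX/2}\ \text{ for }0<\eta<1 .$$
To keep the load even, we pair users by random permutations. The next lemma covers such pairings.

**Lemma 1** *Let $(a_{ij})$ be a random square matrix with entries in [0,1] and independent rows. Let π be an independent uniform permutation, and let $X=\sum_ia_{i\pi(i)}$. Then*
$$\Pr[X\le EX/2]\le4e^{-EX/96},\qquad \Pr[X\ge2y]\le4e^{-y/32}\ \text{ for }y\ge EX .$$

*Proof* Let μ = EX and Y = E[X | a]. Chatterjee [4, Proposition 1.1] shows that $\Pr[|X-Y|\ge t\mid a]\le2\exp(-t^2/(4Y+2t))$. Since Y is the sum of the independent row averages, Bernstein's inequality gives $\Pr[|Y-\mu|\ge t]\le2\exp(-t^2/(2\mu+t))$. Taking t = x/2 in both, we get
$$\Pr[|X-\mu|\ge x]\le4\exp\left(-\frac{x^2}{16(\mu+x)}\right).$$
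Now substitute x = μ/2 and x = y. □

### 3.1 Algorithm `Sep_Near`

Let $M_S(q)$ be the number of users in S who hold the minority answer to q. With a budget of T rounds, we can afford every split whose minority exceeds θ ≈ |S|/T, because a user undergoes fewer than T such splits. The difficulty is to reject the many queries with smaller minorities without spending an extra logarithmic factor on each.

The algorithm has four stages. It first splits S until queries with large minorities are rare. It then collects a list of candidates. Next it filters the list with increasingly accurate tests. The list shrinks quickly, since after the first stage few entries deserve to pass. Finally it scans the short list that remains. We use three routines.

`Nominate`(S,b,p) makes b copies of each user in S and draws a uniform permutation π of the copies. For each copy i it draws a uniform query and asks it of i and π(i). If they disagree, the query is added to the output list with probability p. This takes 2b rounds. For any set D of queries, the number of entries from D is a variable of the kind in Lemma 1. Its mean is $\frac{bp}m\sum_{q\in D}2M_S(q)(1-M_S(q)/|S|)$, which lies between
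$$\frac{bp}m\sum_{q\in D}M_S(q)\quad\text{and}\quad\frac{2bp}m\sum_{q\in D}M_S(q).\tag{2}$$

`Test`(P,K,μ) takes a list P with |P| ≤ K and is run by users who hold *tokens*. Each token independently goes to at most one entry, with probability 1/K for each entry, and its owner answers that entry. An entry *passes* if it receives at least 8μ zeros and at least 8μ ones.

**Lemma 2** *Let μ ≥ 1. For an entry of P, count the tokens whose owners would answer 0 and those whose owners would answer 1, and let x be the smaller count.*

- *If $x\le\frac43\mu K$, the entry passes with probability at most $2^{-8\mu}$.*
- *If $x\ge48\kappa\mu K$ with κ ≥ 1, it fails with probability at most $2^{-8\kappa\mu}$.*

*The indicators of passing are negatively associated. In particular, the probability that several given entries all fail is at most the product of their failure probabilities.*

*Proof* The two bounds follow from the Chernoff bounds, the second via $2e^{-16\kappa\mu}\le2^{-8\kappa\mu}$. The indicators of the events "token i goes to entry j" are negatively associated, and so are increasing functions of disjoint sets of them [6]. □

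`Split`(S,P) runs `Test`(P,r²,r) with one token per user of S, where r is set in Algorithm 1. If some entry passes, it removes the first such entry from P and splits S on it. This takes two rounds.

Let $r_0$ be a sufficiently large absolute constant. Let $\lambda_0=n$ and $\lambda_{j+1}=\max\{4,\log\lambda_j\}$.

---
**Algorithm 1** `Sep_Near`(S,T,J), for positive integers T and J

Let r be the least integer such that $r\ge r_0$ and $r^3T\ge\max\{|S|,n^{0.9}\}$. Fix
$$\theta=r^3,\quad N=\theta T,\quad z=z_1=\min\{r,\lambda_J\},\quad z_{j+1}=2^{z_j},\quad K_j=\frac{256N}{2^jz_j}.$$

1. Repeat 2T times: let P be r² entries drawn without replacement from `Nominate`(S,1,1), or all entries if there are fewer, and call `Split`(S,P).
2. If m ≤ N/z, let P consist of ⌊N/(zm)⌋ copies of every query. Otherwise let P = `Nominate`(S,T,1/(4z)).
3. Each user u draws $x_u$ uniformly from [0,1). For j = 1,2,…, as long as $2^jz_j<r$, run *level j*:
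   - If $|P|>K_j$, halt.
   - Give each u ∈ S one token for each point of $x_u+\mathbb Z$ in $[T2^{-j},T2^{1-j})$.
   - Keep in P only the entries that pass `Test`$(P,K_j,z_j/4)$.
4. Cut P into ⌈|P|/r²⌉ chunks of at most r² entries. For each chunk in turn, call `Split` on it until no entry passes. Halt after at most 258T calls in all.
---

By the minimality of r,
$$\theta\le\max\{r_0^3,\ 8|S|/T,\ 8n^{0.9}/T\}.\tag{3}$$

**Theorem 3** `Sep_Near`*(S,T,J) takes O(T + J) rounds and asks each user O(T) queries. Let A, B ⊆ S be types with at least s users each, at distance at least εm. Suppose that*

- *$s\ge2^{12}\theta$ and $\varepsilon sT\ge2^{16}\log n$, and*
- *either m ≤ N/z or $\varepsilon sT\ge2^{16}z\log n$.*

*Then A and B are separated with probability 1 − O(1/n).*

For the analysis we follow the set S that contains A. A query is *light* if $M_S(q)\le\theta$, *heavy* if $M_S(q)\ge64\theta$, and *good* if A and B disagree on it. Put $\kappa=s/(2^{12}\theta)\ge1$.

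A call of `Split` *errs* if a light entry passes or a heavy entry fails. By Lemma 2, given any history, a call errs with probability at most $r^22^{-8r}\le2^{-7r}$. A call that splits without erring removes more than θ users from S. Since |S| ≤ θT, there are fewer than T such calls.

A probability is *negligible* if it is $e^{-\Omega(N^{1/3})}$. We will use $N\ge n^{0.9}$, $rT\ge N^{1/3}$ and $N/z\ge N/r\ge N^{2/3}$.

The first lemma shows that Stage 1 makes heavy queries rare. Define
$$\sigma(S)=\frac1m\sum_{q\text{ heavy}}M_S(q).$$
This quantity cannot increase when S shrinks.

**Lemma 3** *Except with negligible probability, σ(S) < r² after Stage 1.*

*Proof* Consider an iteration that starts with σ(S) ≥ r². By (2) and Lemma 1, except with probability $4e^{-r^2/96}+4e^{-4\theta}$, the nominated list has at least r²/2 heavy entries and at most 256r³ other entries. The heavy entries then form at least a 1/(513r) fraction of the list, and P misses all of them with probability at most $e^{-r/513}$.

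Call an iteration *faulty* if its call errs, or if σ(S) ≥ r² and P has no heavy entry. For large $r_0$, this has probability at most $e^{-r/600}$ given any history. A non-faulty iteration that starts with σ(S) ≥ r² splits without erring. So if σ(S) ≥ r² at the end, at least T of the 2T iterations were faulty. The probability of this is at most $4^Te^{-rT/600}$, which is negligible. □

From now on, assume that σ(S) < r² and that B is still contained in S. Stages 2 and 3 do not change S. Let G be the number of good entries after Stage 2.

**Lemma 4** *With probability 1 − O(1/n), after Stage 2 we have $|P|\le K_1$, at most 2N/r entries are heavy, and κzG ≥ 8 log n.*

*Proof* Suppose first that m ≤ N/z. Then $|P|\le N/z\le K_1$, and the fraction of heavy entries is at most σ(S)/(64θ) ≤ 1/r. Also G ≥ εN/(2z), so $\kappa zG\ge\varepsilon sT/2^{13}\ge8\log n$.

Otherwise, by (2), the expected length of P is at most $\frac T{2z}(64\theta+r^2)\le K_1/2$. The expected number of heavy entries is at most N/r. Good queries have $M_S(q)\ge s$, so $EG\ge\varepsilon sT/(4z)\ge2^{14}\log n$. Lemma 1 now gives all three claims. □

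**Lemma 5** *Given the conclusion of Lemma 4, with probability 1 − O(1/n) the algorithm does not halt in Stage 3, and ends that stage with |P| ≤ 256N/r and at least G/2 good entries.*

*Proof* We have $z_j\ge2^{j-1}z$, so every executed level satisfies $4^j<r$. At level j each user has $\lfloor T2^{-j}\rfloor$ or $\lceil T2^{-j}\rceil$ tokens, with mean $T2^{-j}$, independently of other users. By Hoeffding's inequality, the number of tokens held by a fixed subset of S deviates from its mean by more than $N2^{-j}$ with probability at most
$$2\exp(-2N^24^{-j}/|S|)\le2e^{-2N/r}.$$
Apply this at each level, for each of the O(N) entries, to the users holding each of the two answers. Except with negligible probability no such deviation occurs. Fix values $x_u$ for which this is so.

The test at level j has $\mu K=64N2^{-j}$. In the notation of Lemma 2, a non-heavy entry has $x\le65N2^{-j}$, and a good entry has $x\ge(2^{12}\kappa-1)N2^{-j}$. Hence a non-heavy entry passes with probability at most $2^{-2z_j}$, and a good entry fails with probability at most $2^{-2\kappa z_j}$.

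Let $K'_j=\max\{K_j,256N/r\}$. Level j is executed exactly when $K_j>256N/r$. Suppose it starts with $|P|\le K_j$. The expected number of non-heavy entries that pass is at most $K_j2^{-2z_j}\le K_{j+1}/32$. So, except with probability $2^{-128N/r}$, at most $K'_{j+1}/2$ of them pass. Adding the heavy entries gives $|P|\le K'_{j+1}$. By induction the algorithm does not halt, and the final list has at most 256N/r entries.

By a union bound over subsets of the good entries, the probability that at least $G2^{-j-1}$ of them fail at level j is at most
$$2^G\cdot2^{-2\kappa z_jG2^{-j-1}}\le2^{G-\kappa zG/2}\le2^{-\kappa zG/4}\le n^{-2},$$
where we used z ≥ 4. There are at most log n levels, and $\sum_{j\ge1}G2^{-j-1}=G/2$. □

*Proof of Theorem 3* Stages 1, 2 and 4 take O(T) rounds. In Stage 3 a user receives at most T tokens in all. There are at most J levels, since either z = r or $z_{J+1}\ge n\ge r$. The stage therefore takes at most $\sum_{j\le J}\lceil T2^{-j}\rceil\le T+J$ rounds.

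For separation, assume the conclusions of Lemmas 3–5. Stage 4 has at most 256T chunks. Except with the negligible probability $2^{258T}2^{-7rT}$, fewer than T of its calls err. Fewer than T calls split without erring, and every other call finishes a chunk. So all chunks are finished within the limit.

Consider a chunk with i ≥ 1 good entries. It is tested at most r² + 1 times. While A and B are together, its good entries remain in it and have $M_S(q)\ge s\ge48\kappa\theta$. To finish the chunk without separating A from B, all i of them must fail in one test. By Lemma 2, given the history before this chunk, that has probability at most $(r^2+1)2^{-8\kappa ri}\le2^{-\kappa ri}$.

Multiplying over the chunks, the probability of finishing them all with A and B together is at most $2^{-\kappa rG/2}\le2^{-\kappa zG/2}\le n^{-4}$. □

### 3.2 Algorithm `Sep_Far`

`Sep_Near` needs T = Ω(|S|/s), which is Ω(1/α) when S = U. To do better for distant types, we first make S small.

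We begin with a set of queries that leaves few distant pairs of users together. A random set does this only in expectation, so we pick the best of several. Afterwards, most users of a large part are close to a single center, and one of any two distant types is far from that center. Users far from the center are rare, and they reveal themselves by disagreeing often with a random partner. We then look only for queries on which these users disagree with the rest.

`Compare`(S) draws a uniform permutation π of S. For each u ∈ S it draws T independent uniform queries and asks them of u and π(u). If there are $Y_u$ disagreements, u gets the *weight* $w_u=\min\{2^{Y_u},n^{0.1}\}$. Put
$$g=\lceil2^{-15}\log n\rceil,\qquad b_h=\lceil2^{15}T/h\rceil+12h,\qquad s_h=\max\{n2^{-h}/T,\ \log^2n\}.$$

---
**Algorithm 2** `Sep_Far`(T)

1. Draw ℓ = ⌈log n⌉ lists $L_1,\dots,L_\ell$, each of T independent uniform queries, and run `Compare`(U). Each user u picks a uniform index $i_u$, and both u and π(u) answer $L_{i_u}$. Let $X_i$ be the total weight of the users u with $i_u=i$ who agree with π(u) on all of $L_i$. Split U on all queries of a list with the smallest $X_i$.
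2. In each part S, run `Compare`(S) to get new weights. Let $F_h=\{u\in S:w_u\ge2^{9h}\}$.
3. For h = 1,2,4,…, with h ≤ min{T, 0.01 log n}, process $b_h$ chunks. Each chunk consists of g fresh independent uniform queries. On each chunk, repeat the following test until no entry passes, moving to the next h after at most $b_h+\lceil32T/h\rceil$ tests:
   - Draw a uniform permutation π of the current set S.
   - Each $u\in F_h\cap S$ picks a uniform entry of the chunk, which u and π(u) answer.
   - An entry passes if it produces at least $s_h/(64g)$ disagreements. If some entry passes, split S on the first such entry.
---

**Theorem 4** `Sep_Far`*(T) takes O(T) rounds. Let A and B be types with at least s users each, at distance at least εm. Let h ≤ 0.01 log n be a power of two, and suppose that εT ≥ 256h, $s\ge s_h$ and T ≤ n². Then, with probability 1 − O(1/n), either A and B are separated or their common part has at most $n2^{-h}$ users.*

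We first describe the situation after Steps 1 and 2.

**Lemma 6** *Under the hypotheses of Theorem 4, the following holds with probability 1 − O(1/n). If Step 1 leaves A and B in a common part $S_0$ with $|S_0|>n2^{-h}$, then, after possibly exchanging the names A and B:*

1. *$|F_h|\le16n2^{-8h}$ and $|F_h\cap A|\ge s/4$.*
2. *For every $S\subseteq S_0$ with $|S|>n2^{-h}$, there are at least εm/4 queries on which at least |S|/4 users of S disagree with A.*

*Proof* Let ρ(u,v) be the distance between u and v divided by m. Let $\omega(u,v)=E[w_u\mid\pi(u)=v]$, so that $\omega(u,v)\le(1+\rho(u,v))^T$. For a list L, let Ψ(L) be the sum of ω(u,v) over all ordered pairs that agree on L. Then
$$E\,\Psi(L_i)\le\sum_{u,v}(1-\rho(u,v))^T(1+\rho(u,v))^T\le n^2 .$$
By Markov's inequality, with probability at least 1 − 1/n some list has Ψ ≤ 2n².

Given the lists, $EX_i=\Psi(L_i)/(n\ell)$. Apply Lemma 1 to $n^{-0.1}X_i$. Except with probability $e^{-n^{\Omega(1)}}$, all lists with Ψ ≤ 2n² have $X_i<4n/\ell$, and all lists with Ψ > 8n² have $X_i>4n/\ell$. The chosen list therefore has Ψ ≤ 8n², and so
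$$\sum_{u,v\in S_0}\omega(u,v)\le8n^2.\tag{4}$$

By (4), the expected total weight of $S_0$ in Step 2 is at most $8n^2/|S_0|\le8n2^h$. By Lemma 1 the total is at most $16n2^h$, except with probability $e^{-n^{\Omega(1)}}$. This gives the bound on $|F_h|$.

Call u and v *far* if ρ(u,v) ≥ ε/8. If u and π(u) are far, then $Y_u$ is binomial with mean at least 32h, so $w_u\ge2^{9h}$ with probability at least $1-e^{-4}$. By (4), $S_0$ has at most $16n^22^{-9h}$ far ordered pairs. Hence some $v_0\in S_0$ is far from at most $16n2^{-8h}\le n2^{-h}/8$ users of $S_0$. Call the other users of $S_0$ *central*.

By the triangle inequality we may assume that $\rho(A,v_0)\ge\varepsilon/2$. Then A is far from every central user. So each user of A joins $F_h$ with probability at least $\frac78(1-e^{-4})\ge\frac12$. By Lemma 1, $|F_h\cap A|\ge s/4$ except with probability $4e^{-s/192}=O(1/n)$.

For the second claim, note that at least 7/8 of S is central. By averaging, there are at most εm/4 queries on which half or more of the central users of S differ from $v_0$. This leaves at least εm/4 queries on which A differs from $v_0$ while at least 7|S|/16 users of S agree with $v_0$. □

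*Proof of Theorem 4* Steps 1 and 2 take O(T) rounds. Each test takes three rounds. Since h ranges over powers of two up to T, the number of tests is $\sum_hO(T/h+h)=O(T)$.

We may assume that Step 1 leaves A and B in a part of size above $n2^{-h}$, and that both claims of Lemma 6 hold. Follow the set S containing A during iteration h of Step 3. Let W(q) be the number of pairs in $(F_h\cap S)\times S$ that disagree on q, divided by |S|. An entry q produces W(q)/g disagreements in expectation.

Say that a test errs on q if $W(q)\le s_h/128$ and q passes, or if $W(q)\ge s_h/32$ and q fails. By Lemma 1 this has probability at most $4e^{-s_h/(4096g)}\le4n^{-4}$. As T ≤ n², with probability 1 − O(1/n) no test errs on any entry.

Call a chunk *useful* if, when it is drawn, it contains a query on which at least a quarter of S disagrees with A. Count it as useful also if $|S|\le n2^{-h}$ at that time, or if it is never reached. By Lemma 6, given any history, a chunk is useful with probability at least $1-e^{-y}$, where y = gε/4. Note that $b_hy\ge64\log n$. We bound the probability of having fewer than 6h useful chunks.

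- If y ≤ 4, then $b_h(1-e^{-y})\ge b_hy/5\ge12\log n\ge12h$. The Chernoff bound gives a probability of at most 1/n.
- If y > 4, then at least $b_h/2$ chunks would have to be useless, since $b_h\ge12h$. This has probability at most $2^{b_h}e^{-b_hy/2}\le e^{-b_hy/4}\le1/n$.

Now suppose that no test errs, that at least 6h chunks are useful, and that $|S|>n2^{-h}$ throughout the iteration. We derive a contradiction.

A split on q reduces $|F_h\cap S|\cdot|S|$ by at least $|S|W(q)\ge n^22^{-2h}/(128T)$. This product is initially at most $16n^22^{-8h}$. So there are at most $2048T2^{-6h}\le32T/h$ splits, and all $b_h$ chunks are finished.

When a chunk is finished, each of its queries has $W(q)<s_h/32$. Since $|F_h\cap A|\ge s_h/4$, fewer than an eighth of the current users disagree with A on such a query. Processing a useful chunk therefore removes at least an eighth of S. After 6h useful chunks, $|S|\le(7/8)^{6h}n<n2^{-h}$, a contradiction. □

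### 3.3 Algorithm `Sep_All`

A *phase* with parameters (T,J) computes three partitions of U, each from scratch, and returns their common refinement.

- **(a)** If T ≥ m, split U on all queries. Otherwise split U on T independent uniform queries.
- **(b)** Run `Sep_Near`(U,T,J).
- **(c)** Run `Sep_Far`(T), and then run `Sep_Near`(S,T,J) on each resulting part S.

By Theorems 3 and 4, a phase takes O(T + J) rounds and asks each user O(T) queries.

---
**Algorithm 3** `Sep_All`

For T = 1,2,4,…, run an independent phase with parameters (T,T). The output at any time is the common refinement of the partitions from all completed phases.

---

*Proof of Theorem 1* Let Q′ stand for $Q_0$ in part 1 and for Q in part 2, and let C be a large absolute constant. Fix types A and B with at least s users each, at distance at least d. We claim that a phase with T ≥ CQ′ and J ≥ Λ + 1 separates them with probability 1 − O(1/n).

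If T ≥ m, partition (a) separates them. If ε ≤ α, then $Q\ge\min\{m,Q_0\}$. So it is enough to consider two cases.

*Case 1: $T\ge CQ_0$.* Then sT ≥ Cn and εsT ≥ C log n. If $s<2^{12}r_0^3$, then εT ≥ log n, and partition (a) fails with probability at most $e^{-\varepsilon T}\le1/n$.

Otherwise we apply Theorem 3 to partition (b). Its first hypothesis follows from (3). For the second, observe that $\lambda_J\le\max\{4,R\}$. Indeed, if $\lambda_J>4$, then $\log^*\lambda_J=\log^*n-J<\log^*R$. Thus z ≤ 4, or z ≤ εn/log n, or z ≤ n/m. In the first two cases $\varepsilon sT\ge2^{16}z\log n$. In the third, m ≤ n/z ≤ N/z.

*Case 2: ε > α, s ≥ log² n and εT ≥ C log(1 + ε/α).* In particular εT ≥ C. Let h be the largest power of two with 256h ≤ εT. If h > 0.01 log n, partition (a) fails with probability at most 1/n.

Otherwise T < 512h/ε ≤ n², because ε > 1/n. Also h > εT/512 ≥ log(ε/α), so
$$n^{0.99}\le n2^{-h}\le s/\varepsilon\le sT/C.\tag{5}$$
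Hence $s\ge s_h$, and Theorem 4 applies to partition (c). We may therefore assume that `Sep_Far` leaves A and B in a part of size at most $n2^{-h}$. For the call of `Sep_Near` on this part, (3) and (5) give $s\ge2^{12}\theta$. Moreover z ≤ log n, so εsT ≥ C log² n ≥ Cz log n. Theorem 3 now proves the claim.

Take ⌈c⌉ + 3 independent phases that satisfy the conditions of the claim. A union bound over at most n² pairs of types shows that their common refinement is (α,d)-separating with probability at least $1-n^{-c}$. `Sep_All` completes that many such phases within O(Q′ + Λ) rounds. If α and d are known, run only ⌈c⌉ + 3 phases, each with parameters (⌈CQ′⌉, Λ + 1). The query complexity is then O(Q′). □

## 4 Lower Bounds

Theorem 2 follows from three lemmas. Lemmas 7 and 8 give the two terms of Q, and extend the constructions in Lemmas 5 and 6 of [10]. Lemma 9 gives the term Λ. Throughout this section, fix an algorithm as in Theorem 2, and let γ = min{c,1}/32.

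We begin with the cost of noticing that a second type exists.

**Lemma 7** *The query complexity T exceeds min{m/2, γ log n/(εs)}.*

*Proof* Suppose not. On the all-zero instance, the algorithm gives all users the same label with probability at least 1/2. Fix coin tosses for which it does. Choose a uniform set B of s users and an independent uniform set D of d queries, and change the answers in B × D to 1. If the all-zero execution asks no pair in B × D, then it is also the execution on the new instance, and its output is wrong.

Let V be the set of users who are asked no query of D in the all-zero execution. Since T ≤ m/2 and ε ≤ 1/4, each user belongs to V with probability at least
$$(1-2\varepsilon)^T\ge2^{-4\varepsilon T}\ge p,\qquad\text{where }p=n^{-4\gamma/s}.$$
We have pn ≥ 2s: if $s\le\sqrt n$ then $pn\ge n^{7/8}$, and otherwise p ≥ 1/2. The function $x\mapsto\prod_{i=0}^{s-1}\max\{x-i,0\}$ is convex and nondecreasing. Jensen's inequality therefore gives
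$$\Pr[B\subseteq V]\ge\prod_{i=0}^{s-1}\frac{pn-i}{n-i}\ge p^{2s}\ge n^{-c/4}.$$
Here each factor is at least p² because i ≤ pn/2. By averaging, the algorithm fails on some instance with probability at least $n^{-c/4}/2>n^{-c}$, a contradiction. □

The next bound holds even if the vectors of all types are known.

**Lemma 8** *The query complexity T is $\Omega(\min\{m,\frac1\varepsilon\log(1+\frac\varepsilon\alpha)\})$.*

*Proof* Put
$$b=\left\lfloor\frac1{4\max\{\alpha,\varepsilon\}}\right\rfloor,\qquad \ell=\max\big\{1,\ \min\{d,\lfloor\gamma\log(\varepsilon/\alpha)\rfloor\}\big\}.$$
Take b disjoint blocks of queries, each made of 2ℓ disjoint groups of ⌈d/ℓ⌉ queries. This uses at most 4db ≤ m queries. For each block and each choice of ℓ of its groups, create a type of s users who answer 1 exactly on those groups. Each such type is at distance at least d from the zero vector.

The number of these types is at most $b4^\ell/2\le1/(2\alpha)$. For ℓ = 1 this follows from b ≤ 1/(4α), and for ℓ > 1 from $4^\ell\le\varepsilon/\alpha$ and b ≤ 1/(4ε). Give the zero vector to the remaining users, of whom there are at least n/2 > s. Let u be one of them.

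Suppose that T ≤ bℓ/2, and fix coin tosses for which the output is correct. In at least half of the blocks, u is asked at most ℓ queries. Each such block has a type that answers 0 to everything u was asked. These types make up at least a $4^{-\ell}$ fraction of the nonzero types.

Moving u to any of them leaves the execution unchanged. The output is then wrong, because u still has the label of the zero type. So on some instance the failure probability is at least $4^{-\ell}/2\ge\min\{1/8,\ n^{-2\gamma}/2\}>n^{-c}$.

Thus T > bℓ/2. This is Ω(1/α) when ε ≤ α, and $\Omega(\frac1\varepsilon\min\{d,\log(1+\varepsilon/\alpha)\})$ otherwise. □

For the last bound we add users with random vectors. In their presence, a query that was asked only a few times cannot look much more promising than any other. The algorithm can therefore concentrate its effort on the distinguishing queries only gradually.

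**Lemma 9** *The number of rounds T is Ω(Λ).*

*Proof* By Lemma 8, T ≥ 1. We may assume that T ≤ log\* n. We may also assume that R ≤ log n, since otherwise Λ ≤ 1. Put C = 8(c + 1) and
$$p=\frac{C\max\{d,\log n\}}m=\frac{CR\log n}n\le\frac{C\log^2n}n .$$
Form a random set D by including each query independently with probability p. Independently give each user one of three equally likely *roles*. Role A has the zero vector, role B has the indicator vector of D, and a *noisy* user has an independent uniform vector.

Call the instance *regular* if |D| ≥ d, roles A and B have at least n/4 users each, and at most 0.4n users are noisy. By Chernoff bounds, it is regular except with probability $n^{-c-1}+e^{-\Omega(n)}$.

Define
$$\beta=3\cdot2^T,\qquad a=\frac{8CT^2\max\{R,1\}}{c},\qquad t_0=0,\qquad t_{j+1}=a\beta^{t_j}.$$
We show that $\beta^{t_T}>\sqrt n$. Suppose otherwise, and fix the algorithm's coin tosses arbitrarily.

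Let $\tau_j$ be the transcript of the first j rounds. Let $H_0=\emptyset$, and obtain $H_{j+1}$ from $H_j$ by adding every query that is asked of more than $t_{j+1}$ users in the first j + 1 rounds. The set $H_{j+1}$ is determined by $\tau_j$, and $|H_{j+1}\setminus H_j|\le nT/t_{j+1}$. Let $E_j$ be the event that $D\cap H_j=\emptyset$.

Given D, the probability of a transcript is a product with one factor per user, namely the probability that the user's vector agrees with the recorded answers. Because of the noisy role, each factor lies in [1/β, 1]. A factor depends on whether q ∈ D only if that user was asked q. Hence, for $q\notin H_j$,
$$\frac{\Pr[q\in D\mid\tau_j,\ D\setminus\{q\}]}{\Pr[q\notin D\mid\tau_j,\ D\setminus\{q\}]}\le\frac p{1-p}\,\beta^{t_j}\le2p\beta^{t_j}.\tag{6}$$
Expose the queries of $H_{j+1}\setminus H_j$ one at a time. From (6) and $1/(1+x)\ge e^{-x}$ we get
$$\Pr[E_{j+1}\mid E_j]\ge\exp\left(-2p\beta^{t_j}\frac{nT}{t_{j+1}}\right)=\exp\left(-\frac{2pnT}a\right).$$
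Consequently $\Pr[E_T]\ge\exp(-2pnT^2/a)\ge n^{-c/2}$.

Call a user *blind* if it is asked no query of D. Given $\tau_T$ and $E_T$, inequality (6) bounds the expected number of users who are not blind by $nT\cdot2p\sqrt n\le n/4$. By Markov's inequality, with overall probability at least $n^{-c/2}/2$, at least n/2 users are blind. If the instance is also regular, at least n/10 users are blind and not noisy.

Now condition only on $\tau_T$, on D and on the set of noisy users. The output is then fixed, while the blind users who are not noisy have independent uniform roles in {A,B}. If there are at least n/10 of them, the labels partition them according to their roles with probability at most $2^{1-n/10}$. On a regular instance, a correct output must do so.

The algorithm therefore fails with probability at least
$$n^{-c/2}/2-n^{-c-1}-e^{-\Omega(n)}>n^{-c}.$$
This holds for all coin tosses, so by averaging it holds on some fixed instance, a contradiction.

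It follows that $t_{T+1}>\sqrt n$. Let $x_0=\max\{a,\beta\}\ge6$ and $x_{j+1}=2^{2^{x_j}}$. For $x\ge x_0$ we have $a\beta^x\le x^{x+1}\le2^{2^x}$, so $t_j\le x_j$ by induction. Hence
$$\log^*n\le\log^*x_{T+1}+1=\log^*x_0+2T+3\le\log^*R+O(T),$$
which gives Λ = O(T). □

*Proof of Theorem 2* Lemmas 7 and 8 show that the query complexity is Ω(Q). The number of rounds is at least the query complexity, and it is Ω(Λ) by Lemma 9. □

## References

1. Agarwal A, Agarwal S, Assadi S, Khanna S (2017) Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In: Proc. Conf. on Learning Theory (COLT), PMLR 65, pp 39–75
2. Alon N, Awerbuch B, Azar Y, Patt-Shamir B (2006) Tell me who I am: an interactive recommendation system. In: Proc. 18th ACM Symp. on Parallelism in Algorithms and Architectures (SPAA), pp 1–10
3. Awerbuch B, Azar Y, Lotker Z, Patt-Shamir B, Tuttle M (2005) Collaborate with strangers to find own preferences. In: Proc. 17th ACM Symp. on Parallelism in Algorithms and Architectures (SPAA), pp 263–269
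4. Chatterjee S (2007) Stein's method for concentration inequalities. Probability Theory and Related Fields 138:305–321
5. Dasgupta S, Lee WS, Long PM (2003) A theoretical analysis of query selection for collaborative filtering. Machine Learning 51(3):283–298
6. Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. Random Structures and Algorithms 13(2):99–124
7. Graf M, Thuot V, Verzelen N (2025) Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209
8. Grossman O, Moshkovitz D (2015) Amplification and derandomization without slowdown. arXiv:1509.08123
9. Lovász L (1975) On the ratio of optimal integral and fractional covers. Discrete Mathematics 13(4):383–390
10. Nisgav A, Patt-Shamir B (2011) Finding similar users in social networks. Theory of Computing Systems 49(4):720–737
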